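# Semi-infinite versus Finite Bifurcations of Feasible Sets: the Sharp Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local topology of sets in $\mathbb R^n$ that are defined by infinitely many smooth inequalities and depend on $k$ parameters. The index set of the inequalities is assumed to be locally uniformly bounded and lower semicontinuous. For $k=1$, Jongen and Rückmann showed that generic families of this kind bifurcate only as families with finitely many constraints do. We determine for which $k$ this principle holds.

For $k\le3$ we give a finite list of topological normal forms for generic families. Exactly one series in the list, a double cusp, does not occur in generic finite families. It requires three parameters and an active index at which the linear independence constraint qualification fails. For every $k\ge4$, new bifurcations occur stably even when the index set is a cube. Thus, in every dimension $n$, the principle holds precisely for $k\le2$, and precisely for $k\le3$ if the index sets satisfy the linear independence constraint qualification. Moreover, one semi-infinite bifurcation point can stably produce $3^{\lfloor (k-1)/3\rfloor}$ holes, whereas a generic finite one produces at most $k^{n+1}$.

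**Key words:** Bifurcation, feasible set, Moreau envelope, parametric optimization, semi-infinite optimization, topological normal form

**AMS subject classification:** 90C31, 90C34, 58K40

## 1. Introduction

The objects of this paper are the families of sets
$$M(t)=\{x\in\mathbb R^n\mid G(x,y,t)\le0\ \text{ for all }y\in Y(t)\},\qquad t\in\mathbb R^k,\tag{1.1}$$
where
$$Y(t)=\{y\in\mathbb R^r\mid U(y,t)=0,\ V(y,t)\ge0\}.$$
The function $G$ and the vector functions $U,V$ are of class $C^\infty$. We compare them with *finite families*, which are defined by finitely many smooth inequalities $g_j(x,t)\le0$. Equality constraints on $x$ are not considered. We work near a parameter value $\bar t$ at which the following holds.

**(LSC)** On a neighbourhood of $\bar t$, the sets $Y(t)$ lie in a common compact set and $t\mapsto Y(t)$ is lower semicontinuous.

Jongen, Jonker and Twilt [6] classified the bifurcations of generic finite families with one parameter. Jongen and Rückmann [8] proved that infinitely many constraints add nothing to that list, provided the index set is lower semicontinuous. Without this proviso $M(t)$ can jump.

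Their argument rests on the Reduction Ansatz. For $k=1$, the active indices at a generic bifurcation point are nondegenerate maximizers of $G(x,\cdot,t)$ on $Y(t)$, so the family is locally finite. For $k\ge2$ this is no longer true, and three questions arise.

- Does the failure of the Reduction Ansatz produce topologically new bifurcations?
- If so, how many parameters are needed?
- How large can the difference become?

Put $M=\{(x,t)\mid x\in M(t)\}$. Two germs of such sets are *equivalent* if one is carried to the other by a homeomorphism germ of $\mathbb R^n\times\mathbb R^k$ of the form $(x,t)\mapsto(h(x,t),\psi(t))$. The germs of $\mathbb R^n\times\mathbb R^k$ and of $\{x_1\le0\}$ at the origin are called *trivial*. Our nontrivial normal forms are
$$Q(\xi)+f(\zeta,s)\le\lambda,\qquad x=(\xi,\zeta),\quad t=(\lambda,s)\in\mathbb R\times\mathbb R^{k-1},\tag{1.2}$$
where $Q=\sum\pm\xi_i^2$ and $f$ is taken from the following table.

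| Name | $\dim\zeta$ | $f(\zeta,s)$ | Least $k$ |
|---|---|---|---|
| $\mathsf A_1$ | 0 | $0$ | 1 |
| $\mathsf A_2$ | 1 | $\zeta^3+s_1\zeta$ | 2 |
| $\mathsf A_3^\pm$ | 1 | $\pm(\zeta^4+s_1\zeta^2+s_2\zeta)$ | 3 |
| $\mathsf D^\pm$ | 2 | $\zeta_1\lvert\zeta_1\rvert+\zeta_2\lvert\zeta_2\rvert\pm\zeta_1\zeta_2-s\cdot\zeta$ | 3 |
| $\mathsf W^\pm$ | 1 | $\pm(\zeta^4+(s_1^2-s_2^2)\zeta^2+2s_1s_2\zeta)$ | 3 |

In $\mathsf W^-$ the form $Q$ is required to be positive definite. The *double cusps* $\mathsf W^\pm$ arise from the cusps $\mathsf A_3^\pm$ by complex squaring of $s$.

EXAMPLE 1.1. Let $n=1$, $k=3$ and
$$G=xy_1-y_2-\tfrac18x^2-t_2x-t_1,\qquad Y(t)=\{y\mid y_2\ge y_1^2,\ 2y_2\ge y_1^2+t_3,\ y_2\le1\}.$$
Near $t=0$ the index sets are compact and convex and have Slater points. For $t_3>0$ the function $\max_yG$ has two local minimizers when $\frac12\sqrt{t_3}<|t_2|<\frac34\sqrt{t_3}$. Consequently, two curves issue from $t=0$ along which $M(t)$ consists, near the origin, of two points. We shall see that this germ is $\mathsf W^+$, that it survives perturbation, and that no generic finite family contains it.

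We prove the following for every $n\ge1$.

- For $k\le3$, every germ of a generic family (1.1) under (LSC) is trivial or equivalent to a normal form in the table (Theorem 5.1).
- All these forms except $\mathsf W^+$ occur stably in finite families. The form $\mathsf W^+$ occurs stably in semi-infinite families with $k=3$, but not in generic finite ones. It requires an active index at which the linear independence constraint qualification (LICQ) fails (Theorems 5.1 and 6.1).
- For every $k\ge4$, germs that are absent from generic finite families occur stably with a cube as index set. For fixed $n$, the number of holes born at one point can be exponential in $k$, while it is polynomial in generic finite families (Theorem 6.2).

Several classifications are related to ours. Jongen and Stein [9] described the degenerate critical points of generic one-parameter semi-infinite problems. Hamada, Hayano and Teramoto [5] classified, up to smooth equivalence, the germs of finitely many constraints in generic families with at most four parameters. Singularities of marginal functions were studied by Bryzgalova [2] and by Davydov and Zakalyukin [3], and the list in Section 3 is of that classical kind. Matov [11] showed that generic maximum functions are topologically Morse. These works on marginal functions treat all their arguments alike, whereas we must preserve the projection $(x,t)\mapsto t$. The use of piecewise smooth optimality conditions in parametric optimization goes back to Kojima and Hirabayashi [10].

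Section 2 collects the topological tools. Section 3 lists the generic types of active indices, and Section 4 replaces the Reduction Ansatz by a decomposition of the Moreau envelope into smooth pieces. The classification is proved in Section 5. Section 6 contains the comparison with finite families and a summary.

## 2. Notations, preliminary results

Functions and maps are germs at the origin unless another base point is named. We write $w_+=\max\{w,0\}$. We often use that a continuous selection of finitely many continuous, strictly increasing functions is strictly increasing.

### Two deformation lemmas

LEMMA 2.1. *Let $f(\xi,w)$ and $\xi(w)$ be continuous, with $\xi(0)=0$. Suppose that, within a fixed ball, $f(\cdot,w)$ increases strictly along every ray from $\xi(w)$. Then a homeomorphism preserving $w$ transforms $f$ into $|\xi|^2+f(\xi(w),w)$.*

*Proof.* Send $\xi$ to the vector with direction $\xi-\xi(w)$ and squared length $f(\xi,w)-f(\xi(w),w)$. The resulting map is continuous and injective, and invariance of domain applies. □

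Suppose that $f(\xi_+,\xi_-,w)$ is strictly convex in $\xi_+$ and strictly concave in $\xi_-$, with a saddle point at the origin for $w=0$. Two applications of the lemma transform $f$ into $|\xi_+|^2-|\xi_-|^2+\hat f(w)$, where $\hat f$ is the saddle value.

LEMMA 2.2. *Let $F_0(x,t)$, $F_1(x,t)$ and a vector field $X(x,t)\in\mathbb R^n$ be continuous and vanish at the origin. Let $X(\cdot,t)$ be uniformly Lipschitz, with finitely many zeros for each $t$. Suppose that $F_0$ and $F_1$ increase strictly along the nonconstant trajectories of $X(\cdot,t)$ and have the same sign ($-$, $0$ or $+$) at the zeros of $X$. Then a homeomorphism preserving $t$ carries the sign of $F_0$ to the sign of $F_1$.*

*Proof.* A nonconstant trajectory meets the closed set $Z=\{F_0F_1\le0\}$ in an interval, which we call its core. Let nonstationary points $P_i\in Z$ converge to a zero $P$ of $X$. Then $F_0(P)=F_1(P)=0$. On each side of $P_i$, one of $|F_0|,|F_1|$ is bounded along the core by its value at $P_i$.

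The diameters of these cores tend to zero. Otherwise they would cross a small sphere about $P$ that contains no zero of $X$. In the limit we would obtain a nonconstant piece of trajectory on which $F_0$ or $F_1$ vanishes identically.

In particular, cores that meet a small neighbourhood of the origin stay near it. They have finite duration. Indeed, a forward limit point of an infinite core would be a zero of $X$ in $Z$, whereas one of the two functions is positive and increasing on the forward part of the core. The backward direction is analogous. Thus the ends of a core are times $\tau_0,\tau_1$ at which $F_0,F_1$ vanish. By strict monotonicity these times persist and vary continuously on nearby trajectories.

On such a trajectory take the piecewise affine change of time that sends $\tau_0$ to $\tau_1$ and is the identity outside $[\min\tau_i-1,\max\tau_i+1]$. Leave all other points fixed. This map is continuous off the zeros of $X$, and it is the identity near zeros outside $Z$. It is continuous at zeros in $Z$ because the diameters of the cores tend to zero. Exchanging $F_0$ and $F_1$ gives its inverse. □

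Taking $X=\nabla Q$ gives the next statement.

COROLLARY 2.3. *Let $f(w)$ be continuous with $f(0)=0$. Up to a homeomorphism preserving $w$, the set $\{Q(\xi)+f(w)\le0\}$ depends only on $Q$ and the sign of $f$.*

Accordingly, we say that $f(\zeta,s)$ *has normal form* $\tilde f$ if an equivalence carries the sign of $f-\lambda$ to that of $\tilde f-\lambda$. The normal forms $\pm\zeta^2$ count as $\mathsf A_1$.

### The marginal function

Assume (LSC) and $Y(\bar t)\ne\emptyset$. Then
$$F(x,t)=\max_{y\in Y(t)}G(x,y,t)$$
is continuous and $M=\{F\le0\}$. The subdifferential $\partial F(x,t)$ with respect to $x$ is the convex hull of the gradients $D_xG$ at the maximizers. Locally there is $\rho>0$ such that
$$(p-p')\cdot(x-x')\ge-\rho|x-x'|^2\qquad\text{for }p\in\partial F(x,t),\ p'\in\partial F(x',t).\tag{2.1}$$
A *bifurcation point* is a point with $F=0$ and $0\in\partial F$. The maximizers there are its *active indices*. In the next two lemmas the origin is a bifurcation point.

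LEMMA 2.4. *Suppose that there are finitely many active indices and that $0$ is not in the convex hull of $n$ or fewer of their gradients. Then $F$ satisfies the hypothesis of Lemma 2.1 with $\xi=x$ and $w=t$.*

*Proof.* If the convex hull of some of these gradients contains $0$, then it contains a ball about $0$. Hence the origin is a strict local minimizer of $F(\cdot,0)$, and $F(\cdot,t)$ has a nearby minimizer $x(t)$. By continuity, $\partial F(x(t),t)$ contains a ball of fixed radius $c$ about $0$. Now (2.1) gives
$$p\cdot(x-x(t))\ge c|x-x(t)|-\rho|x-x(t)|^2\qquad\text{for }p\in\partial F(x,t).$$
This proves monotonicity along rays, and with it the uniqueness and continuity of $x(t)$. □

For small $\varepsilon>0$ let
$$\Phi(z,t)=\min_x\{F(x,t)+|x-z|^2/2\varepsilon\}$$
be the Moreau envelope, the minimum being taken over a fixed ball. We use its standard properties (cf. [14]). Every small $z$ has a unique representation $z=x+\varepsilon p$ with $x$ small and $p\in\partial F(x,t)$, and
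$$\Phi(z,t)=F(x,t)+\tfrac\varepsilon2|p|^2,\qquad D_z\Phi(z,t)=p.\tag{2.2}$$
Here $p$ is continuous in $(z,t)$ and uniformly Lipschitz in $z$.

LEMMA 2.5. *If each $F(\cdot,t)$ has finitely many critical points near the origin, then $\{F\le0\}$ and $\{\Phi\le0\}$ are equivalent.*

*Proof.* For $p'\in\partial F(z,t)$, inequality (2.1) gives $p'\cdot p\ge(1-\rho\varepsilon)|p|^2$. So both functions increase strictly along $X=\nabla_z\Phi$. They agree at its zeros, and Lemma 2.2 applies. □

### Functions of one variable

Let $f(\zeta,s)$ be continuous, with $\zeta\in\mathbb R$, $s\in\mathbb R^2$ and $f(0)=0$. Assume that $f(\cdot,s)$ is strictly monotone between finitely many turning points, which tend to $0$ as $s\to0$.

A *wedge* is a closed sector of the $s$-plane, bounded by two arcs from the origin, with the following properties. In its interior $f(\cdot,s)$ has three turning points. Their values $\nu_1,\nu_2,\nu_3$, read from left to right, extend continuously to the sector. We have $\nu_1=\nu_2$ exactly on the first boundary arc, $\nu_2=\nu_3$ exactly on the second, and $\nu_1=\nu_3$ exactly on one arc between them. The wedge is oriented from its first arc to its second.

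LEMMA 2.6. *The function $f$ has normal form*

(i) *$\mathsf A_1$, if there is always exactly one turning point;*

(ii) *$\mathsf A_2$, if there are two turning points on one side of a curve through the origin, which merge on that curve, and none elsewhere;*

(iii) *$\mathsf A_3^\pm$, if there is one wedge, and one turning point outside its interior;*

(iv) *$\mathsf W^\pm$, if there are two equally oriented wedges that meet only at the origin, and one turning point outside their interiors.*

*The sign is $+$ when $f(\cdot,0)$ has a minimum. Parts (i) and (ii) also hold for $s\in\mathbb R$.*

*Proof.* The proposed normal form $\tilde f$ has the stated structure. By the Schoenflies theorem, a homeomorphism $\psi$ of the $s$-plane matches the corresponding arcs. The turning values of $f(\cdot,s)$ and $\tilde f(\cdot,\psi(s))$ are then ordered in the same way.

On the closure of the set with several turning points, let $\theta_s:\mathbb R\to\mathbb R$ be the piecewise affine homeomorphism that matches these values and has slope one outside their range. Extend $\theta_s$ to all $s$ by a retraction onto that set. Where there is just one turning value, add the translation that matches it. In case (i), use this translation alone. The family $\theta_s$ is continuous.

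For each $s$ there is a unique increasing embedding $h_s$ of a fixed small interval such that
$$\tilde f(h_s(\zeta),\psi(s))=\theta_s(f(\zeta,s)).$$
As $s'\to s$, any limit of the graphs of $h_{s'}$ is a monotone curve on which this equation holds. It has no horizontal or vertical segment, since neither function is constant on an interval. So it is the graph of $h_s$. Hence $(\zeta,\lambda,s)\mapsto(h_s(\zeta),\theta_s(\lambda),\psi(s))$ is the required homeomorphism. □

A *half-graph* is a continuous arc $\zeta=\zeta(s_2)$ from the origin, defined for $s_2\ge0$ or for $s_2\le0$.

LEMMA 2.7. *Let $f_\zeta$ be continuous and strictly decreasing in $s_1$, with zero set $s_1=\varphi(\zeta,s_2)$, where $\varphi(0)=0$.*

(i) *Suppose that $\varphi(\cdot,s_2)$ is strictly monotone on all intervals that avoid a system of at most three half-graphs, which meet only at the origin. Then $f$ has normal form $\mathsf A_1$, $\mathsf A_2$ or $\mathsf A_3^\pm$.*

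(ii) *Suppose that $\varphi(\cdot,s_2)$ is strictly increasing, except that for $s_2>0$ it decreases strictly on two nondegenerate closed intervals. Suppose that these are bounded by half-graphs and have disjoint images. Then $f$ has normal form $\mathsf W^+$.*

*Proof.* The sign of $f_\zeta$ is that of $\varphi-s_1$. In (i), the numbers $N_\pm$ of turning points of $\varphi(\cdot,s_2)$ for $\pm s_2>0$ are constant. Both have the parity of the corresponding number for $s_2=0$, which is $0$ or $1$. Thus $(N_+,N_-)$ is $(0,0)$, $(1,1)$, $(2,0)$ or $(0,2)$. The first two possibilities give Lemma 2.6(i) and (ii).

In the other two, the image of the interval between the turning points sweeps out a sector of the $s$-plane. There $|\nu_1-\nu_2|$ and $|\nu_2-\nu_3|$ are the integrals of $|f_\zeta|$ between consecutive zeros. As $s_1$ crosses the sector, one integral decreases strictly to $0$ and the other increases strictly from $0$. So the sector is a wedge.

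In (ii) the same argument gives two wedges. Both lie in $s_2\ge0$ and are crossed in the same sense as $s_1$ increases, so they are equally oriented. □

### Functions of two variables

LEMMA 2.8. *Let $\zeta,\eta,s\in\mathbb R^2$ and $f(\zeta,s)=\max_{\eta\ge0}g(\zeta,\eta,s)$, where $g$ is smooth and*
$$g=-\tfrac12\zeta^TN^{-1}\zeta+\eta\cdot\zeta-\tfrac12\eta^TC\eta-s\cdot\zeta+O(3).$$
*If $C$ and $B=N-C$ are positive definite and $B_{12}\ne0$, then $f$ has normal form $\mathsf D^\pm$, with the sign of $B_{12}$.*

*Proof.* Put
$$\Delta(\eta,s)=\max_\zeta g=\tfrac12\eta^TB\eta-\eta\cdot Ns+\tfrac12s^TNs+O(3),\qquad\omega=-\nabla_\eta\Delta.$$
The critical points of $f(\cdot,s)$ correspond to the solutions of $\eta,\omega\ge0$, $\eta\cdot\omega=0$. In the coordinates $(\eta,\omega)$ these form four quadrants, indexed by the set $\alpha\subset\{1,2\}$ of free components of $\eta$. Each quadrant projects diffeomorphically onto a sector of the $s$-plane and onto a sector of the $\zeta$-plane.

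The map $s\mapsto\nabla_\zeta f+s$ has arbitrarily small Lipschitz constant near the origin. Hence the critical set is a graph $s=P(\zeta)$, and
$$\nabla_\zeta f=P(\zeta)-s+o(1)\,|P(\zeta)-s|.\tag{2.3}$$

The critical value $\nu_\alpha(s)$ is the minimum of $\Delta(\cdot,s)$ on the coordinate subspace belonging to $\alpha$. In this form it is defined for all small $s$. For adjacent quadrants, the difference of the values is, up to sign, the square of a smooth function. This function vanishes on the curve that contains the image of their common edge. We obtain four curves in this way, and the equation $\nu_{\{1\}}=\nu_{\{2\}}$ gives two more. With $a=Ns$, their tangents are
$$a_1=0,\quad a_2=0,\quad B_{11}a_2=B_{12}a_1,\quad B_{22}a_1=B_{12}a_2,\quad \sqrt{B_{22}}\,a_1=\pm\sqrt{B_{11}}\,a_2.$$
These lines are distinct. The order of the four values depends only on the position of $s$ relative to the six curves.

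Let $f'$ be another such germ, with matrices close to $N$ and $C$. Choose a homeomorphism $\psi$ that matches the six curves and for which $\psi-\mathrm{id}$ has small Lipschitz constant. For example, on a sector bounded by arcs $\gamma_1,\gamma_2$ parametrized by length, send $\gamma_1(u)+\gamma_2(v)$ to $\gamma_1'(u)+\gamma_2'(v)$. On each of the four sectors of the $\zeta$-plane put $h=P'^{-1}\circ\psi\circ P$, using the corresponding branch of the inverse. These maps agree on the edges, and $h-\mathrm{id}$ has small Lipschitz constant.

By (2.3), $\nabla_\zeta f'(h(\zeta),\psi(s))$ equals $X=\nabla_\zeta f(\zeta,s)$ up to a small relative error. So $f'(h(\zeta),\psi(s))$ increases strictly along $X$. Let $\theta_s$ be the piecewise affine homeomorphism that matches the four values. Lemma 2.2, applied to $\theta_s\circ f-\lambda$ and $f'(h,\psi)-\lambda$, shows that $f$ has normal form $f'$.

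The normal form is therefore a locally constant function of $(N,C)$. The admissible pairs with a given sign of $B_{12}$ form a convex set. Up to scaling, $\mathsf D^\pm$ is the case $C=\frac12I$, $\zeta^TN^{-1}\zeta=|\zeta|^2\mp\zeta_1\zeta_2$. □

## 3. Generic data and the active indices

In Sections 3–5 we assume $k\le3$.

### Counting conditions

The 4-jets of $(G,U,V)$ at points $(x,y^1,t),\dots,(x,y^q,t)$ with distinct $y^j$ define a map from an open subset of $\mathbb R^{n+qr+k}$ to a vector space. For each $q$ fix a semialgebraic Whitney stratification of that space, compatible with the finitely many semialgebraic conditions used below. The data are *generic* if all these maps are transversal to the strata. By the multi-jet transversality theorem [7], generic data are residual in the strong $C^\infty$-topology. Generic finite families are defined in the same way.

A set of jets of codimension $n+qr+1+E$ is said to have *excess* $E$. Generic data meet it only if $E\le k-1$. In particular:

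**(E)** Once conditions of total excess two hold, no further nontrivial equation among those considered can hold.

Fix generic data and a bifurcation point at which (LSC) holds, and move it to the origin. Take active indices $y^1,\dots,y^q$ whose gradients $D_xG$ contain $0$ in their convex hull. Define $d_0,\delta_0,e_0\ge0$ as follows:

- the affine hull of the gradients has dimension $n-\delta_0$;
- $q=n-\delta_0+1+d_0$;
- a smallest set $K$ of indices whose gradients contain $0$ in their convex hull has $n-\delta_0+1-e_0$ elements.

The vanishing of $G$ imposes $q$ conditions, the dimension of the hull $d_0\delta_0$, and the position of $0$ another $\delta_0+e_0$. The sum is $n+1+d_0(1+\delta_0)+e_0$.

At an active index, let $r-\delta+d$ constraints of $Y(0)$ be active, equalities included, and let their $y$-gradients have rank $r-\delta$. Denote the common kernel of these gradients by $W$. This imposes $r+d+(d-1)\delta$ conditions. The equation $D_yG|_W=0$, which holds automatically if $d=0$, imposes $\delta$ more. If a Karush–Kuhn–Tucker (KKT) multiplier exists, let $r-\delta-e$ be the least number of constraints needed for one, with equalities always counted. This imposes $e$ further conditions.

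Every index thus contributes a nonnegative excess. Since $d_0\ge q-n-1$, there are finitely many active indices, and from now on $y^1,\dots,y^q$ are all of them. If all have KKT multipliers, then
$$d_0(1+\delta_0)+e_0+\sum_{j=1}^q\bigl(d_j(1+\delta_j)+e_j\bigr)\le k-1.\tag{3.1}$$

Write $v_i$ for the active constraints at an index. A *Fritz John vector* is a vector $\beta\ne0$ with $\sum\beta_iD_yv_i=0$ and with $\beta_i\ge0$ for the inequalities. One exists exactly when the Mangasarian–Fromovitz constraint qualification (MFCQ) fails.

LEMMA 3.1. *At each active index the following statements hold.*

(i) *For no Fritz John vector is $D_y^2(\beta\cdot v)$ negative semidefinite on $W$.*

(ii) *A KKT multiplier exists, and the gradients of the equalities are independent. MFCQ holds unless $d=\delta=1$.*

*Proof.* (i) Call $(y,t)$ a birth point if some Fritz John vector is positive on all active inequalities and makes this Hessian negative definite on $W$. The case $W=0$ is included. At such a point consider $\chi=\beta\cdot v-c\sum v_i^2$ with $c$ large. As a function of $y$ it has a nondegenerate maximum with value $0$, and it is nonnegative at all nearby feasible points. Generically the $(y,t)$-gradients of the active constraints are independent, so $D_t\chi\ne0$. Hence the index set misses a fixed neighbourhood of $y$ for some arbitrarily close parameters. Thus (LSC) excludes birth points near $t=0$.

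A jet violating (i) is a limit of jets of birth points. To see this, choose $i$ with $\beta_i\ne0$ and make the zero components of $\beta$ slightly positive. Restore the dependence by changing $D_yv_i$ within the span of the gradients, and then change $D_y^2v_i$ to make the form definite.

For a map transversal to a Whitney stratification, the preimage of the closure of a stratum is the closure of its preimage. This follows from Thom's first isotopy lemma [4], applied to the translates of the map. So a violation of (i) would produce nearby birth points.

(ii) Suppose that MFCQ fails. By (i) we have $\delta\ge1$, and $d+(d-1)\delta\le2$ gives $d=1$. For $\beta_i\ne0$, consider the manifold on which all active constraints except $v_i$ vanish. Its tangent space is $W$, and on it $\beta_iv_i=\beta\cdot v$.

If $\beta$ involves only equalities, then (i), applied to $\pm\beta$, shows that the Hessian is indefinite. Its null vectors outside its kernel span $W$, and they are tangent to $Y(0)$ with both signs. Thus $D_yG|_W=0$, and the excess is $1+\delta\ge3$, which is impossible.

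So we can choose $v_i$ to be an inequality, and the equalities are independent. The vectors on which the Hessian is positive form a nonempty open symmetric cone of tangent vectors to $Y(0)$. Again $D_yG|_W=0$, whence $\delta=1$. By (E) all components of $\beta$ are nonzero. Adding a large multiple of $\beta$ to a linear representation of $-D_yG$ gives a KKT multiplier. □

We eliminate the equalities and keep the letter $r$ for the remaining dimension.

### Types

Let $F_j(x,t)$ be the maximum of $G$ over the part of $Y(t)$ near $y^j$. We call it a *branch*. Near the origin, $F=\max_jF_j$.

In the next lemma, $c(x,t)$, $w(x,t)$, $\tau(t)$ and $\gamma(x,\eta,t)$ are smooth and vanish at the origin, and maxima are taken over small $\eta$. Where $\gamma$ occurs, $c$ and $w$ denote $\gamma$ and $D_\eta\gamma$ at $\eta=0$.

LEMMA 3.2. *Each branch has one of the following types. LICQ holds at the index exactly for Types 0–4.*

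| Type | Excess | Branch |
|---|---|---|
| 0 | 0 | $c$ |
| 1 | 1 | $c+\max_{\eta\ge0}(w\eta-\eta^2)=c+w_+^2/4$ |
| 2 | 2 | $\max_{\eta\in\mathbb R_+^2}\gamma$, where $D_\eta^2\gamma$ is negative definite or $\gamma=c+w\cdot\eta-(\eta_1+\eta_2)^2$ |
| 3 | 2 | $\max_\eta(c-\eta^4+2w_1\eta^2+w_2\eta)$ |
| 4 | 2 | $\max_{\eta\ge0}(c+w_2\eta-\eta(\eta-w_1)^2)$ |
| 5 | $d=1,2$ | a continuous selection of finitely many smooth functions that equal $c$ where $\tau\in\mathbb R^d$ vanishes; if $d=1$, one is used for $\tau\ge0$ and one for $\tau\le0$ |
| 6 | 2 | $\max_{\eta\ge\tau_+}\gamma$, with $\gamma_{\eta\eta}<0$ |
| 7 | 2 | $\max_{\lvert\eta\rvert\le\tau}\gamma$ for $\tau\ge0$, with $\gamma_{\eta\eta}\ne0$; a smooth function for $\tau\le0$ |
| 8 | 2 | the larger of $\max_{\eta^2\ge\tau}\gamma$ and $\max_{\eta^2\le\tau}\gamma'$ |

*In Type 8 we have $\gamma_{\eta\eta}<0$, and the second term may be absent. If it is present, then $\gamma'=\gamma+(\eta^2-\tau)\kappa$ with $\kappa>0$, and $\gamma'_{\eta\eta}\ne0$.*

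*Proof. Case 1: $d=0$.* Use the active constraints as coordinates. Those with positive multiplier vanish at all nearby maximizers. There remain $\delta$ free variables and $e$ nonnegative ones.

Suppose that the Hessian in the free variables is singular. Corank two would have excess three. For corank one, maximality forces the cubic term along the kernel to vanish, so the excess is two. Hence $e=0$ and the reduced quartic term is negative. The versal unfolding of $A_3$ [1] gives Type 3.

Otherwise we maximize out the free variables and obtain a smooth function $\gamma$. If $e=0$ we have Type 0. If $e=1$, then either $\gamma_{\eta\eta}<0$, or $\gamma_{\eta\eta}=0>\gamma_{\eta\eta\eta}$. The versal unfoldings of the boundary singularities $B_2$ and $B_3$ [1] give Types 1 and 4.

If $e=2$, then by (E) the Hessian is nonsingular with negative diagonal. If it is indefinite, all maximizers lie on the two axes. The branch is then $c+\max\{w_1,w_2,0\}^2/4$ for suitable $w_1,w_2$, which is the second form of Type 2.

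*Case 2: $d\ge1$, $\delta=0$.* By MFCQ, nearby maximizers have bounded multipliers supported on at most $r$ constraints. Their limits are multipliers at the origin.

If $e=0$, such a limit is positive on $r$ independent constraints. The maximizer is then the vertex $y(t)$ at which these constraints vanish. Let $\tau$ consist of the values of the other $d$ constraints at one such vertex. For $\tau=0$ all the vertices coincide.

For $d=1$, let $\beta$ span the dependences between the gradients. The multipliers form a segment with direction $\beta$. At each end one component $i$ vanishes, and the two numbers $\beta_i$ have opposite signs. At the corresponding vertex $v_i$ has the sign of $\beta_i\tau$, if the sign of $\tau$ is chosen suitably. This gives Type 5.

If $e=1$, then $d=1$, and one multiplier is supported on $r-1$ constraints. These define a curve, on which we call the objective $\gamma$. By (E), $\gamma_{\eta\eta}\ne0$ and the other two constraints have nonzero slopes along the curve.

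If these slopes have the same sign, the multiplier is unique and all maximizers lie on the curve. Its feasible part can be written $\eta\ge\tau_+$, which gives Type 6. If they have opposite signs, the feasible part can be written $|\eta|\le\tau$. By (E), the other end of the multiplier segment has $r$ positive components. By the sign rule above, its vertex is feasible exactly for $\tau\le0$. This gives Type 7.

*Case 3: $d=\delta=1$.* By (E), $e=0$, the dependence $\beta$ has no zero component, and $D_y^2(\beta\cdot v)|_W\ne0$. Choose the sign of $\beta$ so that this Hessian is positive. By Lemma 3.1(i), some component of $\beta$ is positive.

Let $\Gamma_i(t)$ be the curve on which all constraints except $v_i$ vanish. By the Morse lemma it has a parameter $\eta$ with $\beta_iv_i=\eta^2-\tau$. The functions $\tau$ for different $i$ have the same sign and nonzero differentials, so after rescaling they coincide. With consistent orientations, $\eta=\pm\sqrt\tau$ describes the same two points on all the curves.

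The multipliers form a segment or a ray. At one end a single component $i$ vanishes, with $\beta_i>0$. At the other end, if there is one, a single component $i'$ vanishes, with $\beta_{i'}<0$. Any $r-1$ of the gradients are independent. Hence a nearby maximizer with an inactive constraint has a multiplier close to one of these ends. So every maximizer lies on $\Gamma_i$ or $\Gamma_{i'}$.

Let $\gamma,\gamma'$ be the restrictions of $G$ to these curves. They agree where $\eta^2=\tau$, so $\gamma'-\gamma=(\eta^2-\tau)\kappa$. The Lagrangian of the first end is stationary at the origin and thus has the same second derivative along both curves. It follows that $\kappa(0)$ is the $i'$-component of that multiplier divided by $|\beta_{i'}|$, which is positive. The conditions on the second derivatives follow from maximality and (E). □

The jets with prescribed types, and with $0$ in the affine hull of the gradients indexed by $K$, form a manifold. After the $y^j$ are eliminated, its equations become the vanishing of
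$$c_j,\quad w_j,\quad\tau_j\quad(j=1,\dots,q),\qquad\sum_{j\in K}\mu_jD_xc_j,\tag{3.2}$$
where $\sum_K\mu_j=1$ and $w_j,\tau_j$ denote whichever of these functions belong to branch $j$. By transversality, *the functions (3.2) have independent differentials in $(x,t,\mu)$*.

We use the $\tau_j$ as some of the coordinates of $t$. There is a direction in $(x,t)$ that preserves them and along which every $c_j$ has derivative $-1$. By Lemma 3.2, $F$ decreases strictly along this direction near the origin.

## 4. Smooth pieces of the Moreau envelope

The cases $\delta_0=e_0=0$ and $d_0=\delta_0=1$ will be treated directly, and we exclude them in this section. Then either $d_0=0$ or $(d_0,\delta_0,e_0)=(1,0,1)$.

In the latter case there are $n+2$ branches of Type 0. By (E), any $n+1$ of their gradients are affinely independent and $K$ is unique. The parameters for which all $c_j$ agree at some point form a hypersurface, and we call its defining function $\tau$ as well.

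If $k=3$ and just one scalar function $\tau$ is present, we write $\tau=s_2$. For Type 8 we write $\tau=s_2|s_2|$ instead, which is a topological change of parameter.

### The pieces

To each branch we assign smooth functions $L(x,\eta,t)$, some of which have no variable $\eta$. Formulas that depend on the sign of $\tau$ give one function for each side.

- Types 0 and 5: the smooth functions of Lemma 3.2.
- Type 1: $c$ and $c+w^2/4$.
- Type 2: the restrictions of $\gamma$ to the four coordinate subspaces.
- Type 3: the maximand and $c+w_1^2+\eta w_2$.
- Type 4: $c$, the maximand and $c+\eta w_2$.
- Type 6: $\gamma(x,\tau_+,t)$ and $\gamma$.
- Type 7: the function for $\tau\le0$, the *vertex functions* $\gamma(x,\pm s_2,t)$, and a *middle function*.
- Type 8: the *outer function* $\gamma$, the vertex functions $\gamma(x,\pm s_2,t)$, and a middle function.

The middle function is $\gamma$ in Type 7 and $\gamma'$ in Type 8, provided that this function is present and strictly concave in $\eta$. Otherwise it is the affine function of $\eta$ that interpolates $\gamma$ at $\pm s_2$.

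The functions that are affine in $\eta$ account for convex combinations of two maximizers. In Types 3 and 4, two maximizers occur exactly when $w_2=0<w_1$. Thus every $p\in\partial F_j(x,t)$ is represented by one of these functions through $L=F_j$, $D_\eta L=0$ and $D_xL=p$.

A *piece* $\alpha$ consists of a set $J$ of branches and one function $L_j$ for each $j\in J$. The gradients of these branches at the origin must be affinely independent and contain $0$ in their convex hull. Put
$$L_\alpha(x,\vartheta,t)=\sum_{j\in J}\mu_jL_j(x,\eta_j,t),\qquad\vartheta=(\mu,\eta),\quad\textstyle\sum\mu_j=1.$$
The base point is $x=0$, $\eta=0$, $t=0$, with the weights that represent $0$. The piece is *valid* at a solution of $D_\vartheta L_\alpha=0$ if $\mu\ge0$, if $F_j=F$ for $j\in J$, and if each $L_j$ represents a maximizer or a convex combination of maximizers as above.

The quadratic part of $L_\alpha(\cdot,\cdot,0)$ is concave in $\vartheta$. If some $D_\eta^2L_j$ is singular, then its corank is one and that branch has excess two, so $q\le n$. By (E), the mixed derivative $D_xD_\eta L_j$ along the kernel is then independent of the differences of the active gradients. Consequently the derivative of $D_\vartheta L_\alpha$ in $(x,\vartheta)$ always has full rank.

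It follows that, for small $\varepsilon$, the function $L_\alpha+|x-z|^2/2\varepsilon$ is strictly convex in $x$, and its minimum over $x$ has negative definite Hessian in $\vartheta$. Let $\Phi_\alpha(z,t)$ be its critical value over $(x,\vartheta)$. This function is smooth. Up to nondegenerate quadratic forms in additional variables, $\Phi_\alpha$ and $L_\alpha$ are the same family of functions, as one sees by using $z-x$ as a variable.

LEMMA 4.1.

(i) *The closed sets on which the pieces are valid cover a neighbourhood of the origin in $(z,t)$-space. Where $\alpha$ is valid, $\Phi=\Phi_\alpha$ and $D_z\Phi=D_z\Phi_\alpha$.*

(ii) *Suppose that at most one scalar $\tau$ is present. Then pieces that are valid at the same point have the same derivative there in all directions that preserve $\tau$.*

(iii) *For every $(\dot p,\dot\nu)\in\mathbb R^n\times\mathbb R$ there is a vector at the origin, preserving all $\tau$, along which $(D_z\Phi_\alpha,\Phi_\alpha)$ has derivative $(\dot p,\dot\nu)$ for all $\alpha$.*

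*Proof.* Part (i) follows from Carathéodory's theorem and (2.2).

For (ii), note that $D_t\Phi_\alpha=D_tL_\alpha$. In directions that preserve $\tau$, the derivative of $L_\alpha$ is a convex combination of the derivatives of the maximands at their maximizers. In the second form of Type 2 we use the two extreme maximizers. Two maximizers of one branch have $x$-derivatives that differ by a nonzero multiple of a covector close to the mixed derivative considered above. Hence all the $x$-derivatives are affinely independent, and $p$ determines the weights.

The only exception is that $d_0=1$ and all $c_j$ agree. They then continue to agree at a point that depends smoothly on $t\in\{\tau=0\}$. So the derivative along this hypersurface is again determined by $p$.

For (iii), let $S$ be the set of $(x,t,\mu)$, with $\mu$ supported on $K$, at which all $c_j$ have a common value $\nu$ and all $w_j,\tau_j$ vanish. Put $p=\sum\mu_jD_xc_j$. By (3.2), $S$ is a manifold on which $(p,\nu)$ is a submersion. For every piece, each point of $S$ gives a solution of $D_\vartheta L_\alpha=0$ with $L_\alpha=\nu$ and $D_xL_\alpha=p$. Hence $\Phi_\alpha=\nu+\varepsilon|p|^2/2$ and $D_z\Phi_\alpha=p$ at $z=x+\varepsilon p$. Differentiate along $S$. □

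### The Hessians

Let $h_\alpha(x)$ be the supremum over $\vartheta$ of the quadratic part of $L_\alpha(\cdot,\cdot,0)$. It is a quadratic form on a subspace and $+\infty$ elsewhere. The quadratic part $H_\alpha$ of $\Phi_\alpha(\cdot,0)$ is the Moreau envelope of $h_\alpha$. It therefore has the same index and nullity as $h_\alpha$, and it depends monotonically on $h_\alpha$.

A *switch* is a branch of Type 1 or, when $d_0=0$, an index $j\notin K$. A branch of Type 2 counts as two switches. By (3.1) and Lemma 3.2, only the following configurations are possible.

- **(a)** At most one switch, with all other branches of Type 0 or 5 and $d_0=0$; or a branch of Type 3 or 6.
- **(b)** A branch of Type 1 with $j\notin K$; or a branch of Type 4 or 7; or $d_0=e_0=1$.
- **(c)** A branch of Type 8.
- **(d)** Two switches, other than the first possibility in (b).

The list of pieces shows that there are a smallest form $h_{\min}$ and a largest form $h_{\max}$. In (a)–(c),
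$$h_{\max}=h_{\min}+a\ell^2\qquad\text{with }\ell\text{ linear and }a\in[0,\infty],\tag{4.1}$$
where $a=\infty$ means restriction to $\ker\ell$. Indeed, freeing one variable $\eta$ or one weight adds a term of this kind. In Type 3 the two forms have the same domain and differ by a multiple of $(D_xw_1)^2$. In Type 8 the order is vertex, outer, middle, because $\kappa>0$. If $d_0=e_0=1$, the piece with $J=K$ has a line as its domain and all others have domain $\{0\}$. In (d), each of the two switches adds one such term.

Adding to $G$ a polynomial in $x$ without constant and linear terms preserves the types and adds that polynomial to every $L_\alpha$. Hence a degenerate critical point of $L_\alpha(\cdot,\cdot,0)$ has its usual codimension as additional excess. It can occur only in the following two subcases of (a).

- **(a1)** There is no switch. The singularity is $A_2$, or it is $A_3$ and no $\tau$ is present.
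- **(a2)** There is one switch and no $\tau$. One piece has singularity $A_2$ and the other is nondegenerate.

In (a2), degeneracy of both pieces would force $\ell$ to vanish on the kernel of $h_{\min}$, which (E) excludes. All these singularities have finite multiplicity, so Lemma 2.5 applies.

Let $E_+$ be a maximal positive subspace of $H_{\min}$ and $E_-$ a maximal negative subspace of $H_{\max}$. Every $H_\alpha$ is positive on $E_+$ and negative on $E_-$. Put $n_0=n-\dim E_+-\dim E_-$. The preceding description gives
$$n_0\le1\ \text{ in (a)–(c)},\qquad n_0\le2\ \text{ in (d)}.$$
If $k=1$, or if there are $k-1$ scalar functions $\tau$, then all $h_\alpha$ are equal and nondegenerate, so $n_0=0$.

## 5. Deformation of $M(t)$

THEOREM 5.1 (Classification Theorem). *Let $k\le3$, let $(G,U,V)$ be generic, and let (LSC) hold at $\bar t$. Then the germ of $M$ at any point $(\bar x,\bar t)\in M$ is equivalent to a trivial germ or to a normal form (1.2). The form $\mathsf W^+$ is needed only if $k=3$ and LICQ fails at an active index. For generic finite families with $k\le3$, the same list without $\mathsf W^+$ suffices.*

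*Proof.* A finite family has only branches of Type 0, so it is covered by the same argument. Take $(\bar x,\bar t)=0$.

*Step 1: no bifurcation.* If there is no active index, the point is interior to $M$. If $F(0)=0$ and $0\notin\partial F(0)$, then $F$ increases strictly along some $x$-direction near the origin. It can then replace the corresponding coordinate, and the germ is trivial.

*Step 2: $\delta_0=e_0=0$.* Lemmas 2.4 and 2.1 transform $F$ into $|x|^2+\min_xF$. By the last observation of Section 3, $\min_xF$ decreases strictly in some parameter direction. We can use it as the coordinate $-\lambda$, and we obtain $\mathsf A_1$.

*Step 3: $d_0=\delta_0=1$.* There are $n+1$ branches of Type 0, and their gradients span a hyperplane. Write $x=(\xi,\zeta)$, with the $\zeta$-axis as their common kernel. The weights that represent $0$ form a segment, each end of which is positive on $n$ branches. Let $f_1(\zeta,t)$ and $f_2(\zeta,t)$ be the common values of these two systems of $n$ branches on the manifolds where they agree. Lemma 2.4, applied in $\xi$, transforms $F$ into $|\xi|^2+\max\{f_1,f_2\}$.

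The degeneracy under consideration is expressed by $f_i=\partial_\zeta f_i=0$ for $i=1,2$. These four functions are independent by transversality, and $\partial_\zeta^2f_i\ne0$ by (E). By the preparation theorem, $f_i$ is a positive multiple of $\epsilon_i(\zeta-m_i(t))^2+b_i(t)$ with $\epsilon_i=\pm1$. Moreover, $m_1-m_2,b_1,b_2$ are coordinates of $t$. By Corollary 2.3 it remains to consider
$$f=\max\{\epsilon_1(\zeta-s_1)^2+s_2,\ \epsilon_2(\zeta+s_1)^2-s_2\}.$$

If both signs are positive, $f$ is strictly convex in $\zeta$, and we obtain $\mathsf A_1$.

If $\epsilon_1<0<\epsilon_2$, there are three turning points exactly when $s_2>2s_1^2$. The two minima have equal values only if both are crossing points of the parabolas, and then exactly when $s_1=0$. So there is one wedge, and we obtain $\mathsf A_3^+$.

If both signs are negative, the set $|s_2|\le2s_1^2$ consists of two wedges. They are equally oriented because $f(\zeta,-s)=f(\zeta,s)$. We obtain $\mathsf W^-$ with $Q$ positive definite.

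*Step 4: reduction in the remaining cases.* By Section 4 we may replace $F$ by $\Phi$. Lemma 4.1(iii) gives coordinates $t=(\lambda,s)$, with the $\tau$-coordinates among the $s$, such that $\partial_\lambda\Phi_\alpha(0)=-1$ for all $\alpha$.

If $n_0=0$, then $\Phi$ is strictly convex along $E_+$ and strictly concave along $E_-$. Its saddle value is a continuous selection of the critical values of the $\Phi_\alpha$, and so it decreases strictly in $\lambda$. Lemma 2.1 gives $\mathsf A_1$.

Let $n_0\ge1$. Solving $\Phi=0$ and $\Phi_\alpha=0$ for $\lambda$ gives functions $\bar f(z,s)$ and $\bar f_\alpha(z,s)$, with $\{\Phi\le0\}=\{\bar f\le\lambda\}$. By Lemma 4.1(ii), $D_z\bar f$ exists, is continuous, and equals $D_z\bar f_\alpha$ where $\alpha$ is valid. The quadratic part of $\bar f_\alpha(\cdot,0)$ is $H_\alpha$.

Lemma 2.1 now transforms $\bar f$ into $Q(\xi)+f(\zeta,s)$, with $\xi\in E_+\oplus E_-$ and $\dim\zeta=n_0$. Let $f_\alpha$ be the saddle value of $\bar f_\alpha$. Where $\alpha$ is valid at the saddle point, $f=f_\alpha$ and $D_\zeta f=D_\zeta f_\alpha$.

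*Step 5: $n_0=1$.* The *sign* of a piece is the sign of $\partial_\zeta^2f_\alpha(0)$. It is monotone in $h_\alpha$, nonpositive for $h_{\min}$ and nonnegative for $h_{\max}$.

Apply Lemma 4.1(iii) with $\dot\nu=0$ and $\dot p=-d\zeta$. We obtain a vector $(\dot\zeta,\dot s)$ along which every $\partial_\zeta f_\alpha$ has derivative $-1$. Here $\dot s\ne0$, since otherwise all pieces would have the same nonzero sign. After a linear change of coordinates that preserves the fibres and $\tau$, this vector is $\partial/\partial s_1$.

Thus $f_\zeta$ decreases strictly in $s_1$. Write the zero sets of $f_\zeta$ and $\partial_\zeta f_\alpha$ as $s_1=\varphi(\zeta,s_2)$ and $s_1=\varphi_\alpha(\zeta,s_2)$. Then $\partial_\zeta\varphi_\alpha(0)$ has the sign of $\alpha$. Let $\Omega_\alpha$ be the closed set of points $(\zeta,s_2)$ at which $\alpha$ is valid for $s_1=\varphi_\alpha$. These sets cover a neighbourhood of the origin, and $\varphi=\varphi_\alpha$ on $\Omega_\alpha$.

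If $\alpha$ and $\alpha'$ have different signs, then $\{\varphi_\alpha=\varphi_{\alpha'}\}$ is a smooth graph over $s_2$. Consequently, a regular arc from the origin that lies in $\Omega_\alpha$ and is covered by sets $\Omega_{\alpha'}$ of the opposite sign is a half-graph. We now verify the hypotheses of Lemma 2.7.

*Configuration (a).* If all pieces are nondegenerate, then two pieces of opposite signs are used on each side of $s_2=0$. The function $\varphi$ can turn only on the two half-graphs where they agree.

In (a1) with singularity $A_2$, one piece is used on each side. Here $\partial_\zeta^2\varphi_\alpha\ne0$, and the two half-graphs are given by $\partial_\zeta\varphi_\alpha=0$. With singularity $A_3$, the function $f$ is smooth. Transversality says that $f-\lambda$ is a versal unfolding, which gives $\mathsf A_3^\pm$ [1].

In (a2), let $\alpha$ be the degenerate piece. By transversality, the curve $\partial_\zeta\varphi_\alpha=0$ crosses the boundary $\varphi_\alpha=\varphi_{\alpha'}$ of $\Omega_\alpha$ transversally. Only half of that curve lies in $\Omega_\alpha$, so three half-graphs suffice.

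For $k=2$ only configuration (a) occurs, and $s_2$ is absent. Then $\varphi$ turns at most at the origin, and Lemma 2.6 gives $\mathsf A_1$ or $\mathsf A_2$.

*Configuration (b).* All pieces but one have the same form $h_\alpha$, so the exceptional piece has the sign opposite to all the others. It and its set $\Omega_\alpha$ are as follows.

| Situation | Exceptional piece | $\Omega_\alpha$ |
|---|---|---|
| Type 1 with $j\notin K$ | $J=K$ | $c_j+w_+^2/4\le0$ |
| Type 4 | the function $c$ | $w_2\le\min\{w_1,0\}^2$ |
| Type 7 | the middle function | $\lvert\eta\rvert\le s_2$ |
| $d_0=e_0=1$ | $J=K$ | $c_i\le0,\ c_j\le0$, where $i,j\notin K$ |

In each row, the two functions that occur in the last column are independent on $\{D_\vartheta L_\alpha=0\}$. This follows from (3.2) and, for Type 7, from the independence of the mixed derivative given by (E). Their common zero set is the manifold $S$ from Lemma 4.1, on which $(p,\nu)$ is a submersion. Hence they are coordinates on the critical surface $s_1=\varphi_\alpha$. So $\Omega_\alpha$ is a sector bounded by two regular arcs. These arcs are half-graphs, and Lemma 2.7(i) applies.

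*Configuration (c).* The vertex pieces are negative and the middle piece is positive. If the outer piece is negative, the argument for Type 7 applies.

Suppose that the outer piece is positive. Put $\omega_\pm=\pm\gamma_\eta(x,\pm s_2,t)$. For $s_2>0$, the point $\eta=\pm s_2$ is a maximizer exactly when
$$-\kappa_\pm s_2\le\omega_\pm\le0.\tag{5.1}$$
Here $\kappa_\pm$ is smooth and positive. Its value at the origin is $2\kappa$ if the middle function is $\gamma'$, and $-\gamma_{\eta\eta}$ otherwise. As in (b), $(\omega_\pm,s_2)$ are coordinates on the critical surface of the vertex piece. Thus for $s_2>0$ the function $\varphi(\cdot,s_2)$ decreases on two nondegenerate intervals bounded by half-graphs, and it increases everywhere else.

It remains to show that the images of these intervals are disjoint. Fix $\eta$ in the outer piece, take the critical value over $(x,\mu)$, equate it to zero and solve for $\lambda$. Call the result $\Delta(\eta,s)$. Count the index of the Hessian of the outer piece by eliminating $\eta$ first, and again by eliminating $(x,\mu)$ first. The index of the outer form $h_\alpha$ is one less than that of the vertex form, and hence $\Delta_{\eta\eta}(0)>0$.

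If some $s$ with $s_2>0$ belonged to both images, then (5.1) would give $\Delta_\eta(s_2,s)\le0\le\Delta_\eta(-s_2,s)$. This contradicts strict convexity. Lemma 2.7(ii) gives $\mathsf W^+$.

*Configuration (d).* Let $\eta\in\mathbb R^2$ now denote the two switch variables. Each is a weight $\mu_j$ with $j\notin K$ or a variable of a branch of Type 1 or 2. Form the weighted sum of the maximands, add $|x-z|^2/2\varepsilon$, and take the critical value over $x$ and the remaining weights. The result $\tilde L(z,\eta,t)$ has negative definite Hessian in $\eta$, as in Section 4. Validity of a piece means that the KKT conditions on $\eta\ge0$ hold. Therefore
$$\Phi=\max_{\eta\ge0}\tilde L.\tag{5.2}$$
By (3.2), $(\eta,D_\eta\tilde L,D_z\tilde L,\tilde L)$ is a coordinate system. So the four sets $\Omega_\alpha$ are sectors, which meet cyclically along four regular arcs. The signs are monotone in the set of free switch variables. Hence exactly two of the arcs separate opposite signs, and Lemma 2.7(i) applies.

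*Step 6: $n_0=2$.* We are in configuration (d). Solve $\tilde L=0$ for $\lambda$ and take the saddle value over $\xi$ with $\eta$ fixed. Call the result $g(\zeta,\eta,s)$. Since $H_{\max}$ is negative on $E_-$, the Hessian of $g$ in $\eta$ is a negative definite matrix $-C$. By (5.2), $f=\max_{\eta\ge0}g$.

The reduced form of $H_{\min}$ is negative definite and that of $H_{\max}$ is positive definite. Hence $D_\zeta D_\eta g$ is invertible, and we may use $\nabla_\eta g(\zeta,0,s)$ as the variable $\zeta$. Absorb $g(0,0,s)$ into $\lambda$. By the coordinate property following (5.2), we may use $-\nabla_\zeta g(0,0,s)$ as the parameter $s$. Now $g$ has the form in Lemma 2.8, and the two definiteness statements say that $C$ and $N-C$ are positive definite.

The matrix $B=N-C$ is the Hessian in $\eta$ of the critical value over all other variables. It has the form $B_0-Ah_{\min}^{-1}A^T$, where $A$ has rank two on the domain of $h_{\min}$. Adding a quadratic form in $x$ to $G$ changes $h_{\min}$ arbitrarily and leaves $B_0$ and $A$ fixed. So $B_{12}\ne0$ by (E), and Lemma 2.8 gives $\mathsf D^\pm$.

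The form $\mathsf W^+$ arose only from Type 8, which proves the remaining assertions. □

## 6. Comparison with finite families

A germ *occurs stably* in a class of families if every family in some nonempty open set of data has an equivalent germ. For semi-infinite families we require (LSC) at the point in question. Comparisons are made with the same $n$ and $k$.

### Three parameters

THEOREM 6.1. *Let $k\le3$. Every normal form (1.2) other than $\mathsf W^+$ occurs stably in finite families. For $k=3$ and every $Q$, the form $\mathsf W^+$ occurs stably in semi-infinite families whose index sets satisfy MFCQ near the parameter in question. It is not equivalent to any germ of a generic finite family.*

*Proof.* The forms $\mathsf A_1$, $\mathsf A_2$ and $\mathsf A_3^\pm$ are realized by the single constraint (1.2). For $\mathsf D^\pm$ take
$$g\le0,\quad g+\zeta_1\le0,\quad g+\zeta_2\le0,\qquad g=Q(\xi)-|\zeta|^2\pm\zeta_1\zeta_2-s\cdot\zeta-\lambda.$$
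This falls under Step 6, with $B_{12}=\pm\frac13$. For $\mathsf W^-$ take $\xi_i\le0$ for $i=1,\dots,n-1$, together with the two constraints
$$-\sum\xi_i-(\zeta\mp s_1)^2\pm s_2-\lambda\le0.$$
This falls under Step 3.

For $\mathsf W^+$ add $Q(\xi)$ to the function $G$ of Example 1.1, and write $\zeta$ for its variable $x$. The only active index is $y=0$. It has Type 8, with
$$\gamma=Q+\zeta\eta-\eta^2-\tfrac18\zeta^2-t_2\zeta-t_1,\qquad\gamma'=\gamma+\tfrac12(\eta^2-t_3).$$
The vertex, outer and middle forms are $Q-\zeta^2/8$, $Q+\zeta^2/8$ and $Q+3\zeta^2/8$. This is configuration (c) with a positive outer piece.

In each example the equations that define the degeneracy have independent differentials. The point therefore persists under small perturbations, together with the open conditions used in Section 5. In the last example, local uniform boundedness and MFCQ persist as well, and they imply (LSC).

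By Theorem 5.1, it remains to distinguish $\mathsf W^+$ from the other normal forms. Call a point of $M$ *singular* if its germ is not equivalent to a trivial one. At an $\mathsf A_1$ point of index $i$, the complement of $M(t)$ is locally a cone whose link has the homotopy type of $S^{n-i-1}$, with $S^{-1}=\emptyset$. Such a point is not interior to $M$. Hence it is singular, and $i$ is an invariant.

The singular set is closed. So in each normal form it consists of the critical points of $Q+f(\cdot,s)$ on the level $\lambda$. Consider the parameters whose fibre contains two singular points. They form no arc for $\mathsf A_1$ and $\mathsf A_2$, one arc from the origin for $\mathsf A_3^\pm$, and two such arcs for $\mathsf W^\pm$. For $\mathsf D^\pm$ they form one arc: in the proof of Lemma 2.8, only the points belonging to $\{1\}$ and $\{2\}$ can share a value, and they coexist on just one of the four half-curves on which they do so.

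Finally, in $\mathsf W^+$ the paired singular points have the smaller of the two indices that occur nearby. In $\mathsf W^-$ they have the larger. □

### Four or more parameters

A *hole* of $M(t)$ is a bounded component of $\mathbb R^n\setminus M(t)$. Let $b(\bar x,\bar t)$ be the supremum of all $m$ such that every neighbourhood of $(\bar x,\bar t)$ contains the closures of $m$ holes of a single fibre. This number is invariant under equivalence.

THEOREM 6.2. *Let $n\ge1$ and $k\ge4$.*

(i) *For a residual set of finite families, $b\le k^{n+1}$ everywhere, and the points with $b\ge3$ lie in a countable union of manifolds of dimension at most $k-5$.*

(ii) *Let $1\le m\le(k-1)/3$. There is a family (1.1) with $Y(t)=[0,1]^{3m}$ such that, for it and for all nearby data, $b\ge3^m$ on a nonempty manifold of dimension $k-1-3m$.*

*In particular, for $m=1$ the germs along this manifold are not equivalent to any germ of the finite families in (i).*

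*Proof.* (i) Every hole contains a local maximizer of some $g_j(\cdot,t)$ with positive value. Near $(\bar x,\bar t)\in M$, only constraints with $g_j=0$ and $D_xg_j=0$ at that point can contribute. Each imposes $n+1$ conditions, so generically there are at most $k$ of them.

We bound their Milnor numbers by an argument in the manner of Tougeron [15]. Among the complex jets of sufficiently high order with zero 1-jet, those with Milnor number greater than $k^n$ form an algebraic cone. Consider the $k$-dimensional space spanned by $\sum_ix_i^l$ for $l=2,\dots,k+1$. A nonzero element of lowest degree $l$ has Milnor number $(l-1)^n\le k^n$. The cone meets this space only at $0$, so its codimension is at least $k$. Together with the $n+1$ conditions above this exceeds $n+k$, and generic families avoid the cone. Hence $b\le k\cdot k^n$.

By the local Morse inequalities, a singularity that splits off $l$ local maxima has Milnor number at least $2l-1$. So $b\ge3$ requires one of the following:

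- three contributing constraints;
- two, one of which has Milnor number at least $3$;
- one with Milnor number at least $5$.

The respective codimensions are $3n+3$, $2n+4$ and $n+5$ (cf. [1]). Each is at least $n+5$, and transversality gives the assertion.

(ii) Divide $y$ into $m$ blocks $(y_{j1},y_{j2},y_{j3})$. Let $\sigma_j$ be the sum of block $j$, and let $\pi_j$ be the sum of its three pairwise products. On $y\ge0$ the function
$$R(y)=\sum_j\bigl((\sigma_j-1)^2+\pi_j\bigr)$$
is nonnegative. It has exactly $3^m$ zeros, obtained by choosing one unit vector in each block. This construction is suggested by the quadratic programs of Motzkin and Straus [13] and the graphs of Moon and Moser [12].

Choose a linear map $\Lambda:\mathbb R^{3m}\to\mathbb R^n$ that is injective on these zeros, and put
$$G=-\sum_j(\sigma_j^2+\pi_j)-|x-\Lambda y|^2+s\cdot y-\lambda,\qquad s\in\mathbb R^{3m}.$$
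The remaining parameters do not appear.

For nearby data, use the perturbed constraints $y_i\ge0$ as coordinates near the corner. The equations $G=0$, $D_xG=0$, $D_yG=0$ at $y=0$ have invertible Jacobian in $(x,\lambda,s)$. Near the origin they define a manifold of dimension $k-1-3m$.

Fix a point of this manifold. There the quadratic part of $G$ in $(x,y)$ is negative on $(\mathbb R^n\times\mathbb R_+^{3m})\setminus\{0\}$, and $G$ is negative on the index set away from the corner. Fix a small $a>0$. For small $\epsilon>0$, choose a point $(x_\epsilon,t_\epsilon)$ at distance $O(\epsilon)$ from the given one such that, at $y=0$,
$$D_xG=0,\qquad D_yG=2\epsilon(1,\dots,1),\qquad G=-(m-a)\epsilon^2.$$
For $x$ in a fixed neighbourhood, $G(x,y,t_\epsilon)$ can be positive on the index set only within distance $O(\epsilon)$ of $(x_\epsilon,0)$. Moreover, $\epsilon^{-2}G(x_\epsilon+\epsilon x,\epsilon y,t_\epsilon)$ converges locally uniformly to a quadratic polynomial close to
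$$a-R(y)-|x-\Lambda y|^2.$$
Let $a$ be small, and then let the perturbation be small. The rescaled infeasible set then lies in $3^m$ disjoint balls about the images of the zeros of $R$, and it contains their centres. Hence $b\ge3^m$.

For the last assertion, note that a $(k-4)$-dimensional manifold cannot be embedded in a countable union of submanifolds of smaller dimension. For $k=4$ that union is empty. □

### Summary

The table below applies to local bifurcations of generic families (1.1) under (LSC), in every dimension $n\ge1$. "Finite" means that every germ also occurs stably in finite families. "New" means that there is a nonempty open set of data, each member of which has a germ that is absent from generic finite families.

| $k$ | Nontrivial normal forms | Under (LSC) | Under (LSC) and LICQ on $Y(\bar t)$ |
|---|---|---|---|
| 1 | $\mathsf A_1$ | finite (cf. [8]) | finite (cf. [8]) |
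| 2 | $\mathsf A_1,\mathsf A_2$ | finite | finite |
| 3 | $\mathsf A_1,\mathsf A_2,\mathsf A_3^\pm,\mathsf D^\pm,\mathsf W^\pm$ | new: exactly $\mathsf W^+$ | finite |
| $\ge4$ | not classified here | new | new |
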